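# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR TWO-STEP ITERATIVE SHRINKAGE/THRESHOLDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The two-step iterative shrinkage/thresholding (2IST) algorithm of Bioucas-Dias and Figueiredo minimizes a least-squares term plus a convex regularizer. Their main theorem concerns finite-dimensional problems in which the direct operator has singular values strictly between 0 and 1. It bounds the spectral radii of matrices that propagate the error, and it gives convergence when the two-step parameter satisfies $0<\alpha\le 1$ and the step satisfies $0<\beta<2\alpha$. We give a short, self-contained proof of the whole theorem. An explicit matrix of rank at most one replaces non-smooth calculus, and the four claims then follow from the formula for the roots of a quadratic. Two exact examples show that the Euclidean error need not decrease, and that the algorithm can cycle under the recommended parameters, for which $\alpha>1$.

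## 1. INTRODUCTION

### 1.1. Problem Formulation

Suppose that an image $\mathbf x\in\mathbb R^m$ is to be recovered from a noisy version $\mathbf y\in\mathbb R^n$ of $\mathbf{Kx}$, where $\mathbf K$ is a known matrix. A common estimate is a minimizer of

$$f(\mathbf x)=\tfrac12\|\mathbf y-\mathbf{Kx}\|^2+\lambda\Phi(\mathbf x),\tag{1}$$

where $\lambda\ge0$ and $\Phi$ is a convex regularizer, such as the $\ell^1$ norm or total variation (TV). Iterative shrinkage/thresholding (IST) algorithms [6] minimize (1) by alternating gradient and denoising steps. The 2IST algorithm [2] adds a dependence on the second most recent iterate, with the aim of speeding up ill-conditioned problems.

### 1.2. Previous Work and Our Contributions

The convergence behavior of 2IST is described by Theorem 4 of [2], whose proof is deferred to the journal paper [3]. According to [2], non-smooth analysis [4] is needed there because the denoising function may fail to be differentiable. As we recall it, that proof linearizes the denoising function using Clarke's generalized Jacobian and mean value theorem, and obtains convergence in an adapted norm; we have not rechecked the text of [3]. We know of no other proof of the full theorem.

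Our proof never differentiates the denoising function. At each step, the linearization has to be correct on one vector only, the current error. A rank-one matrix achieves this, and its only possibly nonzero eigenvalue is its trace. What remains is a scalar quadratic equation.

The ingredients have precedents.

- Dhingra, Khong, and Jovanović [7] write a difference of proximal values as a symmetric matrix, lying between $\mathbf 0$ and $\mathbf I$, times the difference of the arguments. The rank-one formula we use for this purpose is also known, and is familiar from quasi-Newton updates.
- The weight $\mathbf I-\mathbf K^T\mathbf K$ underlies the surrogate function of [6]. Condat et al. [5, Section 2.1] use it as a metric for relaxed IST, which gives the case $\alpha=1$ of the convergence claim.
- The reduction of a linear two-step method to a quadratic equation is classical [1, 9].

Our contribution is to combine these ideas into an elementary proof, which uses none of the cited results.

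Sections 2 and 3 fix the assumptions and the algorithms. Section 4 states and proves the theorem, and Section 5 gives the two examples.

## 2. REGULARIZERS

As in [2], $\Phi:\mathbb R^m\to\,]-\infty,+\infty]$ is convex, lower semi-continuous (lsc), and proper; if $\lambda=0$, we read $\lambda\Phi$ as zero. Adding a positive definite quadratic to $\lambda\Phi$ gives a coercive, lsc, strictly convex function, which has exactly one minimizer. Hence the *denoising function*

$$\Psi_\lambda(\mathbf u)=\arg\min_{\mathbf z}\left\{\tfrac12\|\mathbf z-\mathbf u\|^2+\lambda\Phi(\mathbf z)\right\}\tag{2}$$

is well defined, and $f$ has a unique minimizer $\hat{\mathbf x}$ whenever $\mathbf K$ is injective.

We need only the first-order optimality condition: if $g$ is differentiable and $\mathbf z$ minimizes $g+\lambda\Phi$, then

$$\lambda\Phi(\mathbf v)-\lambda\Phi(\mathbf z)\ge-\nabla g(\mathbf z)^T(\mathbf v-\mathbf z)\quad\text{for all }\mathbf v.\tag{3}$$

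To see this, compare $\mathbf z$ with $\mathbf z+\tau(\mathbf v-\mathbf z)$, use the convexity of $\Phi$, divide by $\tau$, and let $\tau\downarrow0$.

## 3. THE ALGORITHMS

Let

$$\Gamma_\lambda(\mathbf x)=\Psi_\lambda\big(\mathbf x+\mathbf K^T(\mathbf y-\mathbf{Kx})\big).\tag{4}$$

Starting from any $\mathbf x_0$, 2IST sets $\mathbf x_1=\Gamma_\lambda(\mathbf x_0)$ and, for $t\ge1$,

$$\mathbf x_{t+1}=(1-\alpha)\,\mathbf x_{t-1}+(\alpha-\beta)\,\mathbf x_t+\beta\,\Gamma_\lambda(\mathbf x_t).\tag{5}$$

For $\alpha=1$, this is the IST iteration $\mathbf x_{t+1}=(1-\beta)\mathbf x_t+\beta\,\Gamma_\lambda(\mathbf x_t)$.

## 4. CONVERGENCE OF TWO-STEP IST (2IST)

### 4.1. The Theorem

The following is Theorem 4 of [2], with a geometric rate added to part (iii). We write $\rho(\cdot)$ for the spectral radius.

**Theorem 1** *Let $\Phi$ be convex, lsc, and proper, and let all eigenvalues of $\mathbf K^T\mathbf K$ lie in $[\xi,1[$, with $\xi>0$. For the iterates (5), put*

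$$\mathbf e_t=\mathbf x_t-\hat{\mathbf x},\qquad s=\sqrt{1-\alpha},\qquad\mathbf w_t=\begin{bmatrix}\mathbf e_{t+1}\\ s\,\mathbf e_t\end{bmatrix},$$

*where $s$ is imaginary if $\alpha>1$. There are matrices $\mathbf Q_t$ with $\mathbf w_{t+1}=\mathbf Q_t\mathbf w_t$, for all $t\ge0$, such that:*

- *(i) if $0<\alpha<2$ and $0<\beta<2\alpha$, then $\rho(\mathbf Q_t)<1$;*
- *(ii) if $\alpha=1+\hat\rho^{\,2}$ and $\beta=2\alpha/(1+\xi)$, where $\hat\rho=(1-\sqrt\xi)/(1+\sqrt\xi)$, then $\rho(\mathbf Q_t)=\hat\rho$;*
- *(iii) if $0<\alpha\le1$ and $0<\beta<2\alpha$, then $\mathbf w_t\to\mathbf 0$ geometrically;*
- *(iv) if $\alpha=1$ (the IST case) and $\beta=2/(1+\xi)$, then $\rho(\mathbf Q_t)\le(1-\xi)/(1+\xi)$.*

### 4.2. Proof

Let $\mathbf M=\mathbf I-\mathbf K^T\mathbf K$. This matrix is symmetric, with eigenvalues in $]0,1-\xi]$.

**Lemma 1** *For each $\mathbf x$, there is a real matrix $\mathbf P$ such that $\Gamma_\lambda(\mathbf x)-\hat{\mathbf x}=\mathbf P(\mathbf x-\hat{\mathbf x})$, the eigenvalues of $\mathbf P$ lie in $[0,1-\xi]$, and $\mathbf{MP}$ is symmetric.*

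*Proof.* Put $\mathbf z=\Gamma_\lambda(\mathbf x)$, $\mathbf e=\mathbf x-\hat{\mathbf x}$, and $\mathbf p=\mathbf z-\hat{\mathbf x}$. Applying (3) to the minimizers $\mathbf z$ in (2) and $\hat{\mathbf x}$ of (1) gives

$$\begin{aligned}
\lambda\Phi(\hat{\mathbf x})-\lambda\Phi(\mathbf z)&\ge-\mathbf p^T\big(\mathbf x-\mathbf z+\mathbf K^T(\mathbf y-\mathbf{Kx})\big),\\
\lambda\Phi(\mathbf z)-\lambda\Phi(\hat{\mathbf x})&\ge\mathbf p^T\mathbf K^T(\mathbf y-\mathbf K\hat{\mathbf x}).
\end{aligned}$$

Adding these and using $\mathbf x-\mathbf z=\mathbf e-\mathbf p$, we obtain

$$\|\mathbf p\|^2\le\mathbf p^T\mathbf{Me}.\tag{6}$$

If $\mathbf p=\mathbf 0$, take $\mathbf P=\mathbf 0$. Otherwise, take

$$\mathbf P=\frac{\mathbf p\,\mathbf p^T\mathbf M}{\mathbf p^T\mathbf{Me}}.\tag{7}$$

Then $\mathbf{Pe}=\mathbf p$, and $\mathbf{MP}$ is symmetric. Since $\mathbf P$ has rank one, each eigenvalue is either zero or the trace $\mathbf p^T\mathbf{Mp}/\mathbf p^T\mathbf{Me}$, which lies in $[0,1-\xi]$ by (6). ∎

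*Proof of Theorem 1.* Let $\mathbf P_t$ be the matrix given by Lemma 1 for $\mathbf x_t$, and let $\mathbf B_t=(\alpha-\beta)\mathbf I+\beta\mathbf P_t$. Subtracting $\hat{\mathbf x}$ from (5) gives $\mathbf e_{t+1}=\mathbf B_t\mathbf e_t+s^2\mathbf e_{t-1}$. Thus $\mathbf w_{t+1}=\mathbf Q_t\mathbf w_t$, with

$$\mathbf Q_t=\begin{bmatrix}\mathbf B_{t+1}&s\mathbf I\\ s\mathbf I&\mathbf 0\end{bmatrix}.$$

The blocks commute, so $\det(\mu\mathbf I-\mathbf Q_t)=\det\big((\mu^2-s^2)\mathbf I-\mu\mathbf B_{t+1}\big)$. The eigenvalues of $\mathbf Q_t$ are therefore the roots of

$$\mu^2-b\mu+\alpha-1=0,$$

as $b$ runs over the eigenvalues of $\mathbf B_{t+1}$. By Lemma 1, each such $b$ is real and satisfies

$$|b|\le c:=\max\{|\alpha-\beta|,\,|\alpha-\beta\xi|\}.$$

The larger of the moduli of the two roots is

$$r(b)=\begin{cases}\sqrt{\alpha-1},&\text{if }b^2\le4(\alpha-1),\\[2pt] \tfrac12\Big(|b|+\sqrt{b^2-4(\alpha-1)}\Big),&\text{otherwise.}\end{cases}\tag{8}$$

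This is a nondecreasing function of $|b|$, so $\rho(\mathbf Q_t)\le r(c)$ for every $t$.

**(i)** Here $c<\alpha<2$. In the first case of (8), $r(c)=\sqrt{\alpha-1}<1$. In the second, $r(c)<\tfrac12\big(\alpha+\sqrt{(2-\alpha)^2}\big)=1$.

**(ii)** Here $\alpha=2(1+\xi)/(1+\sqrt\xi)^2$, so $c=\alpha(1-\xi)/(1+\xi)=2\hat\rho=2\sqrt{\alpha-1}$. Every $b$ falls in the first case of (8), whence $\rho(\mathbf Q_t)=\hat\rho$.

**(iii)** Let $\mathbf W=\operatorname{diag}(\mathbf M,\mathbf M)$, which is positive definite. Since $s$ is real and $\mathbf{MP}_{t+1}$ is symmetric, $\mathbf{WQ}_t$ is real and symmetric. Every $\mathbf Q_t$ is thus self-adjoint for the same inner product $\mathbf u^T\mathbf{Wv}$, and its operator norm for this inner product equals its spectral radius. Consequently,

$$\|\mathbf w_t\|_{\mathbf W}\le r(c)^t\,\|\mathbf w_0\|_{\mathbf W},$$

and $r(c)<1$ by the proof of (i).

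**(iv)** For $\alpha=1$, we have $r(c)=c$, and the stated $\beta$ gives $c=(1-\xi)/(1+\xi)$. ∎

### 4.3. Scope of the Argument

**Other linearizations.** The bounds do not depend on the particular choice (7). Suppose that $\mathbf P=\mathbf{DM}$ maps $\mathbf e$ to $\mathbf p$, where $\mathbf D$ is any symmetric matrix with $\mathbf 0\preceq\mathbf D\preceq\mathbf I$. Then $\mathbf{MP}$ is symmetric, and $\mathbf P$ is similar to $\mathbf M^{1/2}\mathbf D\mathbf M^{1/2}$, whose eigenvalues lie in $[0,1-\xi]$. The proof of Theorem 1 applies unchanged. In particular, it covers matrices $\mathbf Q_t$ built from generalized Jacobians of $\Psi_\lambda$.

**Larger operators.** Suppose instead that the eigenvalues of $\mathbf K^T\mathbf K$ lie in $[\xi,L]$, with $0<\xi\le1\le L$. Inequality (6) still holds, and it places the eigenvalues of (7) in $[1-L,1-\xi]$. Hence (i), (ii), and (iv) remain true with $\xi$ replaced by $\xi/L$ and $\beta$ by $\beta L$. Our proof of (iii) does need $\mathbf M$ to be positive definite.

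## 5. EXAMPLES

The two examples below are exact, and play no part in the proof.

**The Euclidean norm does not contract.** In [2], part (iii) is explained by saying that $\mathbf Q_t$ is symmetric, so that $\|\mathbf Q_t\|_2<1$. This is valid only after a change of inner product, such as the one above.

Take the two-pixel TV regularizer $\Phi(u,v)=|u-v|$, with $\lambda=2$, $\mathbf y=\mathbf 0$, and $\mathbf K=\tfrac13\operatorname{diag}(1,\sqrt8)$. Then $\hat{\mathbf x}=\mathbf 0$, and $\Psi_\lambda$ moves each coordinate by 2 toward the mean, stopping if the two meet. With $\xi=1/9$, the parameters in (iv) are $\alpha=1$ and $\beta=9/5$. From $\mathbf x_0=(9/8,\,54)$, the iterates are

$$\mathbf x_1=(3,\,4),\qquad\mathbf x_2=(0.4,\,-0.4),\qquad\mathbf x_3=(-0.04,\,0.6).$$

Since $\|\mathbf w_2\|^2=0.3616>0.32=\|\mathbf w_1\|^2$, no choice of $\mathbf Q_1$ can have $\|\mathbf Q_1\|_2<1$.

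**The parameters in (ii) can produce a cycle.** Convergence for $\alpha>1$ is left open in [2]. The following example shows that it can fail. It adapts to 2IST the period-three counterexample of Lessard, Recht, and Packard [8] for the heavy-ball method.

Let $m=1$, $K=1/5$, $y=115$, and $\lambda=1$. Let $\Phi$ be zero on $[0,27]$ and $+\infty$ elsewhere, so that $\hat x=27$. With $\xi=1/25$, part (ii) prescribes $\hat\rho=2/3$, $\alpha=13/9$, and $\beta=25/9$. The iteration is

$$9x_{t+1}=-4x_{t-1}-12x_t+25\,\Gamma_\lambda(x_t),\qquad\Gamma_\lambda(x)=\min\big\{27,\max\{0,\tfrac{24}{25}x+23\}\big\}.$$

The values of $\Gamma_\lambda$ at $-25$, $0$, and $75$ are $0$, $23$, and $27$. Starting from $x_0=-25$ and $x_1=\Gamma_\lambda(x_0)=0$, the iterates are therefore

$$-25,\ 0,\ 75,\ -25,\ 0,\ 75,\ \dots$$

They do not converge, although $\rho(\mathbf Q_t)=2/3$ for every $t$.

## 6. CONCLUDING REMARKS

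We have derived all four parts of the 2IST theorem, under its original hypotheses, from one optimality inequality, one rank-one matrix, and the quadratic formula. For $0<\alpha\le1$ and $0<\beta<2\alpha$, the proof also gives the explicit contraction factor $r(c)$ in a weighted norm. The second example shows that part (iii) cannot be extended to the whole parameter range of part (i), nor even to the parameters of part (ii), without further assumptions.

## 7. REFERENCES

- [1] O. Axelsson, *Iterative Solution Methods*, Cambridge University Press, 1996.
- [2] J. Bioucas-Dias and M. Figueiredo, "Two-step algorithms for linear inverse problems with non-quadratic regularization," *Proc. IEEE ICIP*, 2007.
- [3] J. Bioucas-Dias and M. Figueiredo, "A new TwIST: two-step iterative shrinkage/thresholding algorithms for image restoration," *IEEE Trans. Image Proc.*, vol. 16, pp. 2992–3004, 2007.
- [4] F. Clarke, *Optimization and Nonsmooth Analysis*, Wiley-Interscience, 1983.
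- [5] L. Condat, D. Kitahara, A. Contreras, and A. Hirabayashi, "Proximal splitting algorithms: a tour of recent advances, with new twists," arXiv:1912.00137, version of October 2020.
- [6] I. Daubechies, M. Defrise, and C. De Mol, "An iterative thresholding algorithm for linear inverse problems with a sparsity constraint," *Comm. Pure and Applied Math.*, vol. 57, pp. 1413–1457, 2004.
- [7] N. Dhingra, S. Khong, and M. Jovanović, "A second order primal-dual method for nonsmooth convex composite optimization," arXiv:1709.01610, 2017.
- [8] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, pp. 57–95, 2016.
- [9] B. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. and Math. Phys.*, vol. 4, no. 5, pp. 1–17, 1964.
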